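# Wasserstein Stability Characterizes the Rate of Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the general learning setting, a problem is learnable exactly when some stable rule approximately minimizes the empirical risk. The known equivalence loses a polynomial factor: for a problem learnable at rate $n^{-1/2}$, it certifies at best $n^{-1/3}$. We determine when this loss is necessary. We measure stability by the Wasserstein distance between the laws of an example's loss with and without that example, averaged over an arbitrary sample. For every problem with bounded loss, Poisson resampling makes any learner both stable in this sense and an approximate empirical minimizer. The cost is a constant factor in error and sample size, plus an exponentially small term. We then show that stronger notions cannot do the same. For problems learnable at rate $n^{-r}$ with $0<r<1$, the best guarantee available in general is $n^{-r/(1+r)}$ under uniform or total variation stability. It is $n^{-r/(1+r-r/q)}$ if the average over examples is replaced by an $L_q$ mean. All lower bounds are attained by convex quadratic problems.

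## Introduction

Stability explains generalization through the behavior of an algorithm rather than the size of its hypothesis class (Devroye and Wagner 1979; Bousquet and Elisseeff 2002). Shalev-Shwartz et al. (2010) showed that this explanation is always available. Even when uniform convergence fails, a problem is learnable if and only if it admits a stable approximate empirical risk minimizer. The excess risk of such a rule is at most its stability plus its empirical suboptimality. We call this sum the *certified rate*.

However, their equivalence does not preserve rates. Starting from a learner with rate $n^{-1/2}$, their deterministic construction certifies $n^{-1/8}$ and their randomized construction certifies $n^{-1/4}$. Both discard almost all of the data, and tuning the subsample size in the second gives only $n^{-1/3}$. For VC classes and for Lipschitz convex optimization on Euclidean balls, special algorithms avoid this polynomial loss. Two questions have, to our knowledge, remained open. Can uniform stability certify the optimal rate of every learning problem? If not, can some other distribution-free notion of stability do so?

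In this paper, we answer no to the first question and yes to the second. Delete one example, and compare the laws of the loss on that example before and after the deletion. *Wasserstein stability* bounds the transport distance between these laws, averaged over the examples, on every sample.

Both features of this definition are needed. (1) A transport distance takes the size of a change into account. Total variation also charges in full for changes that are detectable but too small to affect the risk. (2) An average allows a few examples to be influential. We give a problem in which every optimal learner must depend strongly on a small fraction of its sample.

Transport distances have been used before to bound the generalization error of a given algorithm. Our concern is the converse direction, from learnability to stability, and we make three contributions.

Firstly, we prove that Wasserstein stability characterizes the minimax rate of every learning problem with bounded loss (Theorem 1 and Corollary 1). The stable rule makes one call to the original learner. For convex losses it can be made deterministic.

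Secondly, we show that learnability limits how far random reweighting can lower the optimal empirical loss (Lemma 1). This estimate takes the place of uniform convergence in the proof.

Thirdly, we give matching upper and lower bounds on the trade-off between accuracy and three stronger notions of stability, for every rate $n^{-r}$ with $0<r<1$ (Theorems 2 and 3). Table 1 summarizes the results.

| Stability notion | Best certified rate | Case $r=1/2$ |
|---|---|---|
| Uniform replace-one | $n^{-r/(1+r)}$ | $n^{-1/3}$ |
| Total variation, averaged over examples | $n^{-r/(1+r)}$ | $n^{-1/3}$ |
| Wasserstein, $L_q$ mean over examples | $n^{-r/(1+r-r/q)}$ | $n^{-q/(3q-1)}$ |
| Wasserstein, averaged over examples | $n^{-r}$ | $n^{-1/2}$ |

*Table 1: The worst case over problems learnable at rate $n^{-r}$. Every entry is tight up to constants. Plain subsampling gives $n^{-r/(1+r)}$ in every row.*

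## Related Work

Leave-one-out notions of stability were developed by Devroye and Wagner (1979), Kearns and Ron (1999), and Bousquet and Elisseeff (2002). Mukherjee et al. (2006) related them to the consistency of empirical risk minimization. The closest work to ours is Shalev-Shwartz et al. (2010). We use their setting and their idea of running a learner on the empirical distribution.

Uniform stability certifies the optimal rate for Lipschitz convex losses on Euclidean balls (Shalev-Shwartz et al. 2010; Bassily et al. 2020). It does so up to a logarithm for VC classes (Dagan and Feldman 2020). Koren et al. (2022) showed that stochastic gradient descent can have poor empirical risk after one pass, whereas sampling with replacement gives good empirical and population risk. Theorem 1 gives a guarantee of the latter kind for an arbitrary learner.

Soloff, Barber, and Willett (2024) proved that bagging stabilizes any bounded algorithm at a fixed test point. Here the test point is the deleted example itself. Bagging alone gives no vanishing bound in that case when it keeps a constant fraction of the data, since the base algorithm may memorize.

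Wasserstein distances and their dual form appear in the generalization bounds of Raginsky et al. (2016), Rodríguez-Gálvez et al. (2021), and Wang and Mao (2023). Haghifam et al. (2022) obtained two-sided leave-one-out information bounds for interpolating classifiers. Our characterization needs neither interpolation nor a classification loss.

## Wasserstein Stability

A learning problem consists of a hypothesis set $\mathcal H$, an example set $\mathcal Z$, and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. A rule $A$ maps each finite sequence of examples, including the empty one, to a random element of $\mathcal H$. We make the usual assumption that the quantities below are measurable.

**Notation.** For a distribution $D$, let $L_D(h)=\mathbb E_{z\sim D}\,\ell(h,z)$ and $L_D^*=\inf_hL_D(h)$. For $S=(z_1,\dots,z_n)$, let $L_S(h)=\frac1n\sum_i\ell(h,z_i)$. The sample $S^{-i}$ omits $z_i$, and $S^{i\leftarrow z}$ replaces it by $z$. We write $f_A(S,z)=\mathbb E\,\ell(A(S),z)$, with the expectation over the rule's randomness.

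**Definition 1** (Risk and Empirical Suboptimality). For a rule $A$, let

$$
\operatorname{risk}_A(n)=\sup_D\Big[\mathbb E_{S\sim D^n}L_D(A(S))-L_D^*\Big],\qquad
\operatorname{erm}_A(n)=\sup_{S\in\mathcal Z^n}\Big[\mathbb E L_S(A(S))-\inf_hL_S(h)\Big].
$$

The rule *learns at rate* $\varepsilon$ if $\varepsilon:\{0,1,\dots\}\to[0,1]$ is nonincreasing and $\operatorname{risk}_A\le\varepsilon$. The minimax rate is $\varepsilon^*(n)=\inf_A\operatorname{risk}_A(n)$.

**Definition 2** (Wasserstein Distance). For random variables $X,Y$ in $[0,1]$, let $W_1(X,Y)$ be the minimum of $\mathbb E|X-Y|$ over all couplings of their laws. Kantorovich–Rubinstein duality (Villani 2009) states that

$$
W_1(X,Y)=\max_{\varphi\ \text{1-Lipschitz}}\big[\mathbb E\varphi(X)-\mathbb E\varphi(Y)\big].\tag{1}
$$

**Definition 3** (Wasserstein Stability). Let

$$
w_i(A,S)=W_1\big(\ell(A(S^{-i}),z_i),\ \ell(A(S),z_i)\big).
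$$

For $q\in[1,\infty]$, define

$$
\operatorname{stab}^q_A(n)=\sup_{S\in\mathcal Z^n}\Big(\frac1n\sum_{i=1}^n w_i(A,S)^q\Big)^{1/q},
$$

with a maximum over $i$ when $q=\infty$. The *Wasserstein stability* of $A$ is $\operatorname{stab}^1_A$.

**Definition 4** (Total Variation and Replace-One Stability). We define $\operatorname{tv}_A(n)$ like $\operatorname{stab}^1_A(n)$, with total variation distance in place of $W_1$. The uniform replace-one stability of Shalev-Shwartz et al. (2010) is

$$
\operatorname{ro}_A(n)=\sup_{S,\,z_1',\dots,z_n',\,z}\ \frac1n\sum_{i=1}^n\big|f_A(S^{i\leftarrow z_i'},z)-f_A(S,z)\big|.
$$

The usual uniform stability takes a maximum over $i$, so every lower bound on $\operatorname{ro}_A$ applies to it.

## Properties of Wasserstein Stability

**Proposition 1** (Comparison). We have $|f_A(S^{-i},z_i)-f_A(S,z_i)|\le w_i(A,S)$. Moreover, $\operatorname{stab}^1_A\le\operatorname{stab}^q_A$ and $\operatorname{stab}^1_A\le\operatorname{tv}_A$.

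**Proposition 2** (Symmetrization). Randomly permuting the input of a rule preserves its risk and does not increase $\operatorname{stab}^q$ or $\operatorname{tv}$.

**Proposition 3** (From Stability to Learning). For every $n\ge1$,

$$
\operatorname{risk}_A(n-1)\le\operatorname{erm}_A(n)+\operatorname{stab}^1_A(n),\qquad
\operatorname{risk}_A(n)\le\operatorname{erm}_A(n)+\operatorname{ro}_A(n).
$$

These properties follow from standard arguments. The appendix contains their proofs and those of all later statements.

## Stabilizing an Arbitrary Learner

### Poisson Resampling

Given counts $K=(K_1,\dots,K_n)$, let $S[K]$ contain $K_i$ copies of each $z_i$, in uniformly random order. We use the Poisson form of bagging (Breiman 1996; Oza and Russell 2001).

**Definition 5** (Resampled Rule). The rule $A^\circ$ draws independent $K_i\sim\operatorname{Poisson}(\ln2)$ and returns $A(S[K])$.

Each example is used with probability exactly $1/2$. Throughout this section, $A$ learns at rate $\varepsilon$. For $p\in(0,1]$ we write

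$$
\varepsilon_p(n)=\mathbb E\,\varepsilon\big(\operatorname{Bin}(n-1,p/2)\big).
$$

Thus $\varepsilon_1(n)$ is the error of $A$ on about $n/2$ examples.

### Random Weights and the Optimal Value

Fix a sample $S$. For $v\in[0,\infty)^n$, let

$$
\Lambda_v(h)=\sum_iv_i\,\ell(h,z_i),\qquad M(v)=\inf_h\Lambda_v(h).
$$

The function $M$ is concave, so random weights of mean one lower it on average. The next lemma bounds this decrease.

**Lemma 1** (Reweighting). Let $V_1,\dots,V_n$ be independent exponential variables of mean one. For every $S\in\mathcal Z^n$,

$$
M(\mathbf 1)-\mathbb EM(V)\le3.6\,n\,\varepsilon_1(n).
$$

These are the weights of the Bayesian bootstrap (Rubin 1981), although we use them only in the analysis. A learner sampling from the reweighted distribution must nearly attain $M(V)$. Yet it can do no better than optimizing the posterior mean of $V$. We show that the posterior mean permits at most a fraction $1/(2\ln 2)<1$ of the decrease. The rest must be bounded by the learner's error.

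### From Learning to Stability

**Theorem 1** (Stabilization). For every learning problem and every $n\ge1$,

$$
\operatorname{erm}_{A^\circ}(n)\le\varepsilon_1(n),\qquad \operatorname{stab}^1_{A^\circ}(n)\le7\,\varepsilon_1(n).
$$

By (1), the sum of the distances $w_i$ is a correlation with the random signs that record which examples were used. Contraction removes the Lipschitz test functions. What remains is a Rademacher process with a negative offset, in the spirit of Liang, Rakhlin, and Sridharan (2015), and Lemma 1 bounds it.

**Corollary 1** (Characterization). For every learning problem and every $n\ge1$,

$$
\varepsilon^*(n-1)\ \le\ \inf_B\big[\operatorname{erm}_B(n)+\operatorname{stab}^1_B(n)\big]\ \le\ 8\,\varepsilon^*(\lfloor n/4\rfloor)+8e^{-(n-1)/8}.
$$

No regularity of $\varepsilon^*$ is assumed. In particular, the corollary covers fast rates such as $1/n$.

**Corollary 2** (Convex Losses). Suppose $\mathcal H$ and the functions $\ell(\cdot,z)$ are convex, and random hypotheses have means in $\mathcal H$ that satisfy Jensen's inequality. Then the deterministic symmetric rule $\bar A(S)=\mathbb EA^\circ(S)$ satisfies $\operatorname{erm}_{\bar A}(n)\le\varepsilon_1(n)$ and $\operatorname{stab}^1_{\bar A}(n)\le8\varepsilon_1(n)$.

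### Subsampling for Stronger Notions

Applying $A^\circ$ to a random part of the sample trades accuracy for stability.

**Theorem 2** (Achievable Trade-offs). Suppose $\varepsilon(t)\le C(t+1)^{-r}$ with $0<r<1$, and let $\kappa\in(0,1]$. There is a rule $B$ such that, for all $n\ge2$ and $q\in[1,\infty]$, with $\alpha=n^{-\kappa r}$,

$$
\operatorname{risk}_B(n),\ \operatorname{erm}_B(n)=O(\alpha),\qquad
\operatorname{stab}^q_B(n)=O\Big(\frac{\alpha^{1/q-1/r}}n\Big),\qquad
\operatorname{tv}_B(n),\ \operatorname{ro}_B(n)=O\Big(\frac{\alpha^{-1/r}}n\Big).
$$

The constants depend only on $C$ and $r$.

## Lower Bounds

### Two Quadratic Problems

Fix $r\in(0,1)$. Neither of the following problems depends on the sample size.

**Contrastive estimation.** Let $\mathcal Z=\{0,1,2,\dots\}$ and $\mathcal H=[0,1]^{\mathcal Z}$. Put $s=1/(1-r)$, $c_0=0$, and $c_x=x^{-s}/\zeta(s)$ for $x\ge1$, so that $c$ is a Zipf distribution. The loss is

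$$
\ell(h,z)=\tfrac12(1-h_z)^2+\tfrac12\sum_xc_xh_x^2.
$$

The task is to distinguish the data from the known reference $c$. It is a squared-loss version of noise-contrastive estimation (Gutmann and Hyvärinen 2010).

**Weighted regression.** Let $\mathcal Z=\{1,2,\dots\}\times\{0,1\}$ and $\mathcal H=[0,1]^{\{1,2,\dots\}}$, with

$$
\ell(h,(x,y))=\tfrac12x^{-r}(h_x-y)^2.
$$

**Proposition 4** (Learnability). Both problems are learnable at rate $O((n+1)^{-r})$.

### The Cost of Stronger Stability

**Theorem 3** (Necessary Trade-offs). There are $b,\alpha_0>0$ and $n_0$, depending only on $r$, with the following property. Let $n\ge n_0$ and $1/n\le\alpha\le\alpha_0$, and suppose $\operatorname{risk}_A(t)\le\alpha$ for all $t\ge n$.

(a) For contrastive estimation, $\sup_{t\ge n}\operatorname{stab}^q_A(t)\ge b\,\alpha^{1/q-1/r}/n$ for every $q\in[1,\infty]$.

(b) For contrastive estimation, $\operatorname{ro}_A(n)\ge b\,\alpha^{-1/r}/n$.

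(c) For weighted regression, $\sup_{t\ge n}\operatorname{tv}_A(t)\ge b\,\alpha^{-1/r}/n$.

The rule may be randomized and asymmetric, and it need not minimize the empirical risk. Since $\operatorname{ro}$ and $\operatorname{tv}$ are at most one, parts (b) and (c) also show that the rate in Proposition 4 is optimal.

Parts (a) and (b) place the difficulty on rare examples, as in Dwork and Feldman (2018) and Dagan and Feldman (2020). The reference distribution keeps the problem learnable even though the number of relevant examples grows with the accuracy. All three parts use the integration by parts familiar from the van Trees inequality and from tracing attacks (Gill and Levit 1995; Dwork et al. 2015).

**Corollary 3** (Exact Exponents). Let $\rho=r/(1+r-r/q)$. Every problem learnable at rate $O(n^{-r})$ has a rule with $\operatorname{erm}+\operatorname{stab}^q=O(n^{-\rho})$. For some such problem, no rule achieves $o(n^{-\rho})$. The same statements hold for $\operatorname{ro}$ and for $\operatorname{tv}$, with $\rho=r/(1+r)$.

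## Discussion

### Relations to Other Stability Notions

For deterministic rules, $\operatorname{stab}^1$ is the pointwise hypothesis stability of Bousquet and Elisseeff (2002), averaged over $i$ and required on every sample rather than in expectation. For randomized rules, it controls every Lipschitz statistic of the loss, including its mean.

An $(\epsilon,\delta)$-differentially private rule, with neighbors defined by deletion, has $\operatorname{tv}\le e^\epsilon-1+\delta$. Theorem 3(c) therefore also limits the rates that can be certified through this privacy bound.

### The Role of the Metric

In weighted regression, an optimal learner changes its loss on a typical example of the hard sample in an easily detectable way. The losses involved are only of order $n^{-r}$, so the change does no harm. Total variation ignores this scale, while $W_1$ retains it. The proof of Theorem 1 shows the same distinction, because contraction applies to Lipschitz test functions and fails for general bounded ones.

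### Limitations

Our guarantees concern bounded losses and expected excess risk. Lemma 1 uses the convention of the general learning setting that the learner competes with the same class from which it outputs. It does not cover an improper learner that competes with a smaller class. Finally, the lower bounds concern the worst case over problems, and particular problems can have better trade-offs.

## Conclusion

Wasserstein stability, together with approximate empirical minimization, characterizes the minimax rate in the general learning setting. Uniform stability, total variation stability, and every $L_q$ mean with $q>1$ lose a polynomial factor on some problems. We have determined the worst-case loss for each of them.

## References

Bassily, R.; Feldman, V.; Guzmán, C.; and Talwar, K. 2020. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*.

Bousquet, O.; and Elisseeff, A. 2002. Stability and generalization. *JMLR* 2.

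Breiman, L. 1996. Bagging predictors. *Machine Learning* 24.

Dagan, Y.; and Feldman, V. 2020. PAC learning with stable and private predictions. *COLT*.

Devroye, L.; and Wagner, T. 1979. Distribution-free performance bounds for potential function rules. *IEEE Transactions on Information Theory* 25.

Dwork, C.; and Feldman, V. 2018. Privacy-preserving prediction. *COLT*.

Dwork, C.; Smith, A.; Steinke, T.; Ullman, J.; and Vadhan, S. 2015. Robust traceability from trace amounts. *FOCS*.

Gill, R.; and Levit, B. 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Gutmann, M.; and Hyvärinen, A. 2010. Noise-contrastive estimation: a new estimation principle for unnormalized statistical models. *AISTATS*.

Haghifam, M.; Moran, S.; Roy, D.; and Dziugaite, G. K. 2022. Understanding generalization via leave-one-out conditional mutual information. *ISIT*.

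Kearns, M.; and Ron, D. 1999. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation* 11.

Koren, T.; Livni, R.; Mansour, Y.; and Sherman, U. 2022. Benign underfitting of stochastic gradient descent. *NeurIPS*.

Ledoux, M.; and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Liang, T.; Rakhlin, A.; and Sridharan, K. 2015. Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Meir, R.; and Zhang, T. 2003. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4.

Mukherjee, S.; Niyogi, P.; Poggio, T.; and Rifkin, R. 2006. Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Advances in Computational Mathematics* 25.

Oza, N.; and Russell, S. 2001. Online bagging and boosting. *AISTATS*.

Raginsky, M.; Rakhlin, A.; Tsao, M.; Wu, Y.; and Xu, A. 2016. Information-theoretic analysis of stability and bias of learning algorithms. *ITW*.

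Rodríguez-Gálvez, B.; Bassi, G.; Thobaben, R.; and Skoglund, M. 2021. Tighter expected generalization error bounds via Wasserstein distance. *NeurIPS*.

Rubin, D. 1981. The Bayesian bootstrap. *Annals of Statistics* 9.

Shalev-Shwartz, S.; Shamir, O.; Srebro, N.; and Sridharan, K. 2010. Learnability, stability and uniform convergence. *JMLR* 11.

Soloff, J.; Barber, R. F.; and Willett, R. 2024. Bagging provides assumption-free stability. *JMLR* 25.

Villani, C. 2009. *Optimal Transport: Old and New*. Springer.

Wang, Z.; and Mao, Y. 2023. Tighter information-theoretic generalization bounds from supersamples. *ICML*.

## Appendix A: Proofs of Propositions and Theorems

### Proof of Proposition 1

The first claim follows from (1) with $\varphi(u)=\pm u$. The second is the monotonicity of $L_q$ means. For the third, a maximal coupling of two variables in $[0,1]$ has expected distance at most their total variation distance. ∎

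### Proof of Proposition 2

An i.i.d. sample is exchangeable, so the risk is unchanged. Deleting $z_i$ from a random ordering of $S$ gives a random ordering of $S^{-i}$. Both $W_1$ and total variation are jointly convex. Hence each distance for the symmetrized rule is at most the average, over orderings, of the corresponding distance for $A$. The triangle inequality for the $L_q$ mean completes the proof. ∎

### Proof of Proposition 3

Let $S\sim D^n$. Comparing with any fixed hypothesis gives $\mathbb EL_S(A(S))\le L_D^*+\operatorname{erm}_A(n)$.

The expected population loss of $A$ on $n-1$ examples equals $\frac1n\sum_i\mathbb Ef_A(S^{-i},z_i)$. By Proposition 1, this is at most $\mathbb EL_S(A(S))+\operatorname{stab}^1_A(n)$.

For the second claim, let $z\sim D$ be independent of $S$. Then $\mathbb Ef_A(S^{i\leftarrow z},z)=\mathbb Ef_A(S,z_i)$. Taking every $z_i'=z$ in Definition 4 gives $\mathbb Ef_A(S,z)\le\mathbb EL_S(A(S))+\operatorname{ro}_A(n)$. ∎

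### Proof of Lemma 1

We first apply the learning guarantee to a weighted sample. Let $v\ne0$, draw independent $K_i\sim\operatorname{Poisson}(v_i)$, and put $N=\sum_iK_i$. Given $N$, the sequence $S[K]$ is i.i.d. from $\sum_iv_i\delta_{z_i}/\|v\|_1$. Therefore

$$
\mathbb E\Lambda_v\big(A(S[K])\big)\le M(v)+\|v\|_1\,\mathbb E\varepsilon(N).\tag{2}
$$

Now take $v=V$ and let $h=A(S[K])$. The pairs $(V_i,K_i)$ are independent, and

$$
\Pr(K_i=k)=\int_0^\infty\frac{u^ke^{-2u}}{k!}\,du=2^{-k-1},\qquad Y_i:=\mathbb E[V_i\mid K]=\frac{1+K_i}2.
$$

For each $i$, we have $N\ge\#\{j\ne i:K_j\ge1\}$. The right side has law $\operatorname{Bin}(n-1,1/2)$ and is independent of $V_i$. Thus $\mathbb E[V_i\,\varepsilon(N)]\le\varepsilon_1(n)$.

The hypothesis $h$ is independent of $V$ given $K$. Averaging (2) over $V$ gives

$$
\mathbb EM(Y)\le\mathbb E\Lambda_Y(h)=\mathbb E\Lambda_V(h)\le\mathbb EM(V)+n\varepsilon_1(n).\tag{3}
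$$

To bound $\mathbb EM(Y)$ from below, we realize the law of $Y$ in a second way. Let $\lambda=\ln2$ and $K_i'=\lfloor V_i/\lambda\rfloor$. Then $K'$ has the same law as $K$. By memorylessness, $\mathbb E[V_i\mid K_i']$ equals $\lambda K_i'$ plus a constant. Since $V_i$ and $K_i'$ both have mean one,

$$
\mathbb E[V_i\mid K']=1+\lambda(K_i'-1).
$$

Put $\beta=1/(2\lambda)<1$. Since $Y_i=1+(K_i-1)/2$, the vector $Y$ has the same law as $(1-\beta)\mathbf 1+\beta\,\mathbb E[V\mid K']$. Concavity of $M$ and Jensen's inequality give

$$
\mathbb EM(Y)\ge(1-\beta)M(\mathbf 1)+\beta\,\mathbb EM\big(\mathbb E[V\mid K']\big)\ge(1-\beta)M(\mathbf 1)+\beta\,\mathbb EM(V).
$$

Together with (3), this yields $(1-\beta)\big(M(\mathbf 1)-\mathbb EM(V)\big)\le n\varepsilon_1(n)$. Finally, $1/(1-\beta)<3.6$. ∎

### Proof of Theorem 1

Fix $S$ and put $\lambda=\ln2$. Let $K$ be as in Definition 5 and let $h=A(S[K])$. Apply (2) with $v=\lambda\mathbf 1$ and divide by $\lambda$. Since $N$ dominates a $\operatorname{Bin}(n-1,1/2)$ variable,

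$$
\mathbb E\Lambda_{\mathbf 1}(h)\le M(\mathbf 1)+n\varepsilon_1(n).\tag{4}
$$

This is the bound on $\operatorname{erm}_{A^\circ}(n)$.

Let $\sigma_i=1$ if $K_i=0$, and $\sigma_i=-1$ otherwise. These are independent uniform signs. Conditional on $K_i=0$, the hypothesis $h$ has the law of $A^\circ(S^{-i})$. By (1), there are 1-Lipschitz functions $\varphi_i$, depending on $S$ but not on $K$, such that

$$
w_i(A^\circ,S)=\mathbb E[\varphi_i(\ell(h,z_i))\mid K_i=0]-\mathbb E\varphi_i(\ell(h,z_i))=\mathbb E\big[\sigma_i\varphi_i(\ell(h,z_i))\big].
$$

We sum over $i$, add and subtract $\Lambda_{\mathbf 1}(h)$, and apply contraction (Lemma 2 in Appendix B):

$$
\begin{aligned}
\lambda\sum_iw_i(A^\circ,S)
&\le\mathbb E\sup_{g\in\mathcal H}\Big[\lambda\sum_i\sigma_i\varphi_i(\ell(g,z_i))-\Lambda_{\mathbf 1}(g)\Big]+\mathbb E\Lambda_{\mathbf 1}(h)\\
&\le\mathbb E\sup_{g\in\mathcal H}\Big[\lambda\sum_i\sigma_i\ell(g,z_i)-\Lambda_{\mathbf 1}(g)\Big]+\mathbb E\Lambda_{\mathbf 1}(h)\\
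&=-\mathbb EM(\mathbf 1-\lambda\sigma)+\mathbb E\Lambda_{\mathbf 1}(h).
\end{aligned}\tag{5}
$$

Take $V$ as in Lemma 1. Let $\sigma_i'=1$ if $V_i<\lambda$, and $\sigma_i'=-1$ otherwise. These signs are independent and uniform. Memorylessness gives $\mathbb E[V_i\mid\sigma_i'=-1]=1+\lambda$, and hence $\mathbb E[V\mid\sigma']=\mathbf 1-\lambda\sigma'$. By Jensen's inequality and Lemma 1,

$$
\mathbb EM(\mathbf 1-\lambda\sigma)\ge\mathbb EM(V)\ge M(\mathbf 1)-3.6\,n\varepsilon_1(n).
$$

Substituting this and (4) into (5) gives $\sum_iw_i(A^\circ,S)\le(4.6/\ln2)\,n\varepsilon_1(n)\le7n\varepsilon_1(n)$. ∎

### Proof of Corollary 1

The left inequality follows from Proposition 3.

The function $\varepsilon^*$ is nonincreasing, because a rule may ignore examples. A rule can also be chosen separately at each sample size. So for every $\eta>0$, some rule learns at rate $\varepsilon=\min\{1,\varepsilon^*+\eta\}$. Hoeffding's inequality gives

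$$
\varepsilon_1(n)\le\varepsilon(\lfloor n/4\rfloor)+\Pr\big(\operatorname{Bin}(n-1,\tfrac12)\le\tfrac{n-1}4\big)\le\varepsilon(\lfloor n/4\rfloor)+e^{-(n-1)/8}.
$$

Apply Theorem 1 and let $\eta\to0$. ∎

### Proof of Corollary 2

The bound on $\operatorname{erm}_{\bar A}$ follows from Jensen's inequality. Define the nonnegative gaps

$$
J_i=f_{A^\circ}(S,z_i)-\ell(\bar A(S),z_i),\qquad J_i'=f_{A^\circ}(S^{-i},z_i)-\ell(\bar A(S^{-i}),z_i).
$$

Since $\bar A(S)\in\mathcal H$, inequality (4) gives $\frac1n\sum_iJ_i\le\varepsilon_1(n)$.

The point $\bar A(S)$ is the midpoint of $\bar A(S^{-i})$ and $\mathbb E[A^\circ(S)\mid K_i\ge1]$. Convexity, followed by Jensen's inequality at the second point, gives

$$
\ell(\bar A(S),z_i)\le f_{A^\circ}(S,z_i)-J_i'/2.
$$

Thus $0\le J_i'\le2J_i$, and

$$
w_i(\bar A,S)\le w_i(A^\circ,S)+|J_i'-J_i|\le w_i(A^\circ,S)+J_i.
$$

Averaging over $i$ proves the claim. ∎

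### Proof of Theorem 2

**A fixed sampling probability.** Let $T$ contain each index independently with probability $p$. Define $A_p(S)=A^\circ(S_T)$, where $S_T$ is the subsample indexed by $T$. Deleting or replacing $z_i$ has no effect unless $i\in T$. It therefore changes the output law by at most $p$ in total variation. In particular, $w_i(A_p,S)\le p$.

With the empty subsample contributing zero, binomial thinning gives

$$
\mathbb E\big[|T|\,\varepsilon_1(|T|)\big]=np\,\mathbb E\,\varepsilon_1\big(1+\operatorname{Bin}(n-1,p)\big)=np\,\varepsilon_p(n).
$$

By joint convexity of $W_1$ and Theorem 1,

$$
\sum_iw_i(A_p,S)\le\mathbb E\sum_{i\in T}w_i(A^\circ,S_T)\le7np\,\varepsilon_p(n).
$$

Combining this with $w_i\le p$ yields

$$
\operatorname{stab}^q_{A_p}(n)\le p\,\big(7\varepsilon_p(n)\big)^{1/q}.\tag{6}
$$

Next put

$$
I=\mathbb E\sum_{i\in T}f_{A^\circ}(S_T,z_i),\qquad I'=\mathbb E\sum_{i\in T}f_{A^\circ}(S_{T\setminus\{i\}},z_i).
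$$

Concavity gives $\mathbb EM(\mathbf 1_T)\le pM(\mathbf 1)$. By Theorem 1, both $I$ and $I'$ are therefore at most $p\,(M(\mathbf 1)+8n\varepsilon_p(n))$. The event $i\in T$ is independent of $T\setminus\{i\}$, so

$$
\sum_if_{A_p}(S^{-i},z_i)=\frac{I'}p,\qquad \sum_if_{A_p}(S,z_i)=I+\frac{1-p}p\,I'.
$$

Both sums are at most $M(\mathbf 1)+8n\varepsilon_p(n)$. Taking expectations of the first, as in Proposition 3, we obtain

$$
\operatorname{risk}_{A_p}(n-1)\le8\varepsilon_p(n),\qquad\operatorname{erm}_{A_p}(n)\le8\varepsilon_p(n).\tag{7}
$$

For $X\sim\operatorname{Bin}(n-1,u)$ we have $\mathbb E(1+X)^{-1}\le1/(nu)$. Jensen's inequality then gives

$$
\varepsilon_p(n)\le C(np/2)^{-r}.\tag{8}
$$

**Varying the probability with the sample size.** On a sample of size $n\ge1$, the rule $B$ draws $p$ uniformly from $[p_n/2,p_n]$, where $p_n=n^{\kappa-1}$, and runs $A_p$. On the empty sample it runs $A$. By (7) and (8), its risk and empirical suboptimality are $O(n^{-\kappa r})$.

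For $n\ge2$, the laws of $p$ at sizes $n$ and $n-1$ have total variation distance $2(1-p_n/p_{n-1})\le2/n$. The triangle inequality, joint convexity and (6) give

$$
\operatorname{stab}^q_B(n)\le O\big(n^{\kappa-1-\kappa r/q}\big)+\frac2n,\qquad \operatorname{tv}_B(n)\le p_n+\frac2n,\qquad\operatorname{ro}_B(n)\le p_n.
$$

Since $r<1$, the terms $2/n$ are absorbed. Substituting $\alpha=n^{-\kappa r}$ completes the proof. ∎

### Proof of Proposition 4

**Contrastive estimation.** Write $D_x$ for the mass of $x$. A minimizer is given by $h_0^*=1$ and $h_x^*=D_x/(D_x+c_x)$ for $x\ge1$. Completing the square gives

$$
L_D(h)-L_D^*=\tfrac12\sum_x(D_x+c_x)(h_x-h_x^*)^2.\tag{9}
$$

If $c_x\le1/n$, set $h_x=1$. The corresponding summand is at most $c_x$. Otherwise set $h_x=\hat D_x/(\hat D_x+c_x)$, where $\hat D_x$ is the empirical frequency. The summand is then

$$
\frac{c_x^2(\hat D_x-D_x)^2}{(\hat D_x+c_x)^2(D_x+c_x)}\le\frac{(\hat D_x-D_x)^2}{D_x+c_x},
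$$

whose expectation is at most $1/n$. The risk is thus at most $\sum_x\min\{c_x,1/n\}=O(n^{1/s-1})=O(n^{-r})$.

**Weighted regression.** Let $D_x$ be the marginal mass of $x$ and let $\eta_x=\mathbb E[y\mid x]$. Then

$$
L_D(h)-L_D^*=\tfrac12\sum_xx^{-r}D_x(h_x-\eta_x)^2.\tag{10}
$$

Let $h_x$ be the mean of the labels observed at $x$, or zero if there are none. Given $k$ observations at $x$, its mean squared error is at most $1/(k+1)$. Hence $D_x\,\mathbb E(h_x-\eta_x)^2\le\min\{D_x,1/(n+1)\}$. The risk is at most

$$
\frac1{n+1}\sum_{x\le n}x^{-r}+(n+1)^{-r}=O\big((n+1)^{-r}\big).\qquad∎
$$

### Proof of Theorem 3

We use Lemmas 3 and 4 of Appendix B, with $\psi(u)=\frac12(1+u)^{-2}$. We choose a large constant $Q$ first and then a small constant $\alpha_0$, both depending only on $r$. We choose $n_0$ so that $ne^{-n/4}\le1/400$ for all $n\ge n_0$.

In parts (a) and (c), we assume that $A$ is symmetric, by Proposition 2, and run it on a sample with independent Poisson counts. The sample size $N$ will have mean at least $2n$, so $\Pr(N<n)\le e^{-n/4}$. Given $N$, the randomly ordered sample is i.i.d. from the normalized vector of means. The expected excess risk is therefore at most $\alpha+e^{-n/4}\le2\alpha$.

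**An accuracy estimate for (a) and (b).** Let $d$ be the largest integer with $d^{1-s}\ge Q\alpha$. Put $\mathcal J=\{d+1,\dots,2d\}$ and $a=\sum_{x\in\mathcal J}c_x$. For small $\alpha_0$ we have $d\ge1$, and

$$
d=\Theta(\alpha^{1-1/r}),\qquad a\le2^{s-1}Q\alpha,\qquad d\,c_{2d}\ge\frac{Q\alpha}{2^s\zeta(s)}.\tag{11}
$$

Let $D$ be supported on $\mathcal J\cup\{0\}$, and let $h$ be a random hypothesis with expected excess risk at most $2\alpha$. The indicator of $\mathcal J\cup\{0\}$ shows that $L_D^*\le a/2$. Hence

$$
\tfrac12\mathbb E\sum_xc_xh_x^2\le\mathbb EL_D(h)\le2\alpha+a/2.
$$

By (9), we also have $\sum_{x\in\mathcal J}\mathbb E(h_x-h_x^*)^2\le4\alpha/c_{2d}$. The map $u\mapsto\frac12(1-u)^2$ is 1-Lipschitz on $[0,1]$, and its value at $h_x^*$ is $\psi(D_x/c_x)$. Cauchy–Schwarz gives

$$
\sum_{x\in\mathcal J}\big|\mathbb E\ell(h,x)-\psi(D_x/c_x)\big|\le d\sqrt{\frac{4\alpha}{d\,c_{2d}}}+d\Big(2\alpha+\frac a2\Big)\le\frac d{800}.\tag{12}
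$$

The last step follows from (11) when $Q$ is large and $\alpha_0$ is small. We may also assume $9a\le1/800$.

**Part (a).** For $\theta\in[1,3]^{\mathcal J}$, draw independent Poisson counts with mean $2n$ at $0$ and mean $2nc_x\theta_x$ at each $x\in\mathcal J$. The normalized distribution satisfies $D_x/c_x=\theta_x/Z_\theta$, where

$$
Z_\theta=1+\sum_{x\in\mathcal J}c_x\theta_x\in[1,1+3a].
$$

Since $\psi$ is 1-Lipschitz on $[0,\infty)$, we have $|\psi(D_x/c_x)-\psi(\theta_x)|\le9a$. By (12), the functions $G_x(\theta)=\mathbb E_\theta f_A(S,x)$ satisfy the hypothesis of Lemma 3.

Now draw $\theta$ uniformly. Lemmas 3 and 4, together with Proposition 1, give

$$
\mathbb E\sum_{i:\,z_i\in\mathcal J}w_i(A,S)\ge\frac d{200}.
$$

Let $\gamma=\sup_{t\ge n}\operatorname{stab}^q_A(t)$, and let $N'$ count the examples in $\mathcal J$. When $N\ge n$, Hölder's inequality bounds the sum by $\gamma\,(N')^{1-1/q}N^{1/q}$. When $N<n$, the sum is at most $n$. Since $\mathbb EN'\le6na$ and $\mathbb EN\le6n$, another application of Hölder's inequality gives

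$$
\frac d{200}\le6n\gamma\,a^{1-1/q}+ne^{-n/4}.
$$

Thus $\gamma\ge d/(2400\,n\,a^{1-1/q})$, and (11) proves (a).

**Part (b).** Let $D_\theta$ give mass $c_x\theta_x$ to each $x\in\mathcal J$ and the remaining mass to $0$. Put $G_x(\theta)=\mathbb E_{S\sim D_\theta^n}f_A(S,x)$. By (12), Lemma 3 applies. Differentiating the product measure gives

$$
\frac{\partial G_x}{\partial\theta_x}=c_x\sum_{i=1}^n\mathbb E\big[f_A(S^{i\leftarrow x},x)-f_A(S^{i\leftarrow0},x)\big].
$$

Comparing both terms with $f_A(S,x)$ bounds the absolute value by $2nc_x\operatorname{ro}_A(n)$. Hence $d/200\le2na\operatorname{ro}_A(n)$, and (11) proves (b).

**Part (c).** Now let $d$ be the largest integer with $d^{-r}\ge Q\alpha$. Then $d\ge1$ and $d=\Theta(\alpha^{-1/r})$. For each $x\in\{d+1,\dots,2d\}$, draw independent Poisson counts with mean $2n/d$ at $(x,0)$ and mean $2n\theta_x/d$ at $(x,1)$, where $\theta_x\in[1,3]$.

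The total mean lies in $[4n,8n]$. The normalized distribution has $D_x\ge1/(2d)$ and $\eta_x=\theta_x/(1+\theta_x)$. By (10), the output $h$ satisfies

$$
\sum_{x=d+1}^{2d}\mathbb E(h_x-\eta_x)^2\le8\alpha d\,(2d)^r\le\frac{16d}Q.
$$

Let $g_x(S)=x^rf_A(S,(x,1))$ and $G_x(\theta)=\mathbb E_\theta g_x(S)=\frac12\mathbb E(1-h_x)^2$. Since $\frac12(1-\eta_x)^2=\psi(\theta_x)$, for large $Q$ we get

$$
\sum_x|G_x(\theta)-\psi(\theta_x)|\le\frac{4d}{\sqrt Q}\le\frac d{400}.
$$

The rescaled loss $x^r\ell(\cdot,(x,1))$ lies in $[0,1]$. So when $z_i=(x,1)$, the difference $|g_x(S)-g_x(S^{-i})|$ is at most the total variation distance between the two laws of the loss at $z_i$. Applying Lemmas 3 and 4 to the examples $(x,1)$ gives

$$
\frac d{200}\le8n\sup_{t\ge n}\operatorname{tv}_A(t)+ne^{-n/4},
$$

which proves (c). ∎

### Proof of Corollary 3

For the upper bound, apply Theorem 2 with $\kappa=1/(1+r-r/q)$.

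For the lower bound, suppose a rule for contrastive estimation has $\operatorname{erm}+\operatorname{stab}^q=o(n^{-\rho})$. Fix $\eta>0$ and put $\alpha=\eta n^{-\rho}$. For large $n$, we have $\alpha\in[1/n,\alpha_0]$. By Propositions 1 and 3, the risk and the stability are both at most $\alpha$ at all sizes $t\ge n$.

Theorem 3(a) gives $\alpha^{1+1/r-1/q}\ge b/n$. The exponent equals $1/\rho$, so $\eta^{1/\rho}\ge b$. This fails for small $\eta$.

For $\operatorname{ro}$ and $\operatorname{tv}$, take $\kappa=1/(1+r)$ and argue in the same way with parts (b) and (c). ∎

## Appendix B: Basic Tools

**Lemma 2** (Contraction; Ledoux and Talagrand 1991; Meir and Zhang 2003). Let $U\subseteq[0,1]^n$ be nonempty, let $F:U\to\mathbb R$ be bounded, and let each $\varphi_i$ be 1-Lipschitz. For independent uniform signs $\sigma_i$,

$$
\mathbb E\sup_{u\in U}\Big[F(u)+\sum_i\sigma_i\varphi_i(u_i)\Big]\le\mathbb E\sup_{u\in U}\Big[F(u)+\sum_i\sigma_iu_i\Big].
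$$

*Proof.* Condition on all signs except $\sigma_i$, and absorb their terms into $F$. The expectation over $\sigma_i$ equals

$$
\tfrac12\sup_{u,u'}\big[F(u)+F(u')+\varphi_i(u_i)-\varphi_i(u_i')\big]\le\tfrac12\sup_{u,u'}\big[F(u)+F(u')+|u_i-u_i'|\big].
$$

By symmetry in $u$ and $u'$, the absolute value can be dropped. This replaces $\varphi_i$ by the identity. Repeat for each $i$. ∎

**Lemma 3** (Accuracy Forces Sensitivity). Let $\psi(u)=\frac12(1+u)^{-2}$, and let $G_1,\dots,G_d$ be continuously differentiable on $[1,3]^d$. Suppose $\sum_x|G_x(\theta)-\psi(\theta_x)|\le d/400$ for every $\theta$. Then, for uniform $\theta$,

$$
\sum_x\mathbb E\Big|\frac{\partial G_x}{\partial\theta_x}\Big|\ge\frac d{200}.
$$

*Proof.* Let $\omega(u)=(u-1)(3-u)/2$. On $[1,3]$, this function takes values in $[0,1/2]$, vanishes at the endpoints, has mean $1/3$, and has derivative $2-u$. Integration by parts gives

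$$
\mathbb E[(2-\theta_x)G_x]=-\mathbb E\Big[\omega(\theta_x)\frac{\partial G_x}{\partial\theta_x}\Big],\qquad
\mathbb E[(2-\theta_x)\psi(\theta_x)]=\mathbb E\frac{\omega(\theta_x)}{(1+\theta_x)^3}\ge\frac1{192}.
$$

Since $|2-\theta_x|\le1$, we obtain

$$
\frac12\sum_x\mathbb E\Big|\frac{\partial G_x}{\partial\theta_x}\Big|\ge\frac d{192}-\frac d{400}\ge\frac d{400}.\qquad∎
$$

**Lemma 4** (Poisson Deletion). Let $S$ be a multiset with finitely many independent Poisson counts. Suppose the count $N_z$ of an example $z$ has mean $\nu\theta$, where $\nu>0$ and $\theta\ge1$, and the other means do not depend on $\theta$. Write $S+z$ and $S-z$ for adding and removing one copy of $z$. For every bounded function $g$,

$$
\Big|\frac{\partial}{\partial\theta}\mathbb Eg(S)\Big|\le\mathbb E\big[N_z\,|g(S)-g(S-z)|\big],
$$

where the integrand is zero if $N_z=0$.

*Proof.* Differentiating the Poisson probabilities shows that the derivative equals $\nu\,\mathbb E[g(S+z)-g(S)]$. The identity $k\Pr(N_z=k)=\nu\theta\Pr(N_z=k-1)$ shows that the right side equals $\nu\theta\,\mathbb E|g(S+z)-g(S)|$. The claim follows because $\theta\ge1$. ∎
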